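# Growing braking waves in string-stable platoons with limits on acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platoon of identical vehicles obeying the constant headway time law is studied. The sensitivity is $\alpha$, the relative-velocity gain $k$, the headway time $h$, and the acceleration is confined to $[-a_{max},a_{max}]$. The platoon starts at the speed limit $v_{max}$ with uniform headway $hv_{max}+\varepsilon$. For instantaneous mechanical response and all string-stable gains, a steady front of maximal braking with a lag greater than $h$ per vehicle is proven to exist if and only if
$$\varepsilon>\varepsilon^*=a_{max}h^2\,\frac{\alpha+2k-2/h}{2\alpha}.$$
Above this threshold, and for large enough $v_{max}$, one suitably shaped slowdown of the leader grows at least quadratically along the platoon until it reaches $v_{max}/2$. All vehicles beyond a position of order $\sqrt{v_{max}}$ then collide. The size of the slowdown depends neither on $v_{max}$ nor on the platoon length. For a class of gains that admit no growth when the limits are removed, a safe range of $\varepsilon$ is also found. Its endpoint approaches $\varepsilon^*$ as $\alpha\to\infty$ at fixed $k$. For large $\varepsilon$, growth up to the first collision is proven for plain braking and for vehicles with lag, delay and acceleration feedback, provided the linear free-flow response does not amplify peaks.

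## 1. Introduction

A principal hope for adaptive cruise control (ACC) is that string-stable vehicles will keep jams from forming in heavy traffic. The usual criterion for string stability is linear, however, and real vehicles have limits on acceleration and deceleration. Davis [1] asked whether stability survives these limits.

I review only the work closest to this question. Under the constant headway time law, the requested acceleration at headway $H$ is $\alpha[V_{op}(H)-v]+k\Delta v$, where $V_{op}(H)$ is $H/h$ restricted to $[0,v_{max}]$. The linear criterion of Liang and Peng [2] is $\alpha+2k>2/h$. Davis proved that for $k=1/h$ no vehicle exceeds the limits, provided the leader respects them and the platoon starts with $H=hv$. For a leader that brakes to rest, he found no collisions when
$$\alpha>1/h,\qquad k>2\sqrt{\alpha/h}-\alpha . \tag{1.1}$$
Positivity and invariant sets give related guarantees for the linear law [3, 4]. Other control laws have been designed to enforce safety or input constraints [4, 5].

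There is also evidence that limits can be harmful. Zhou *et al.* [6] explained, and observed in real cars, how a follower at its limit builds up a spacing error and then overshoots in speed. Saturation has been analyzed approximately with describing functions [7], and bistability on ring roads has been found numerically [8, 9]. Traveling waves have been constructed rigorously in models without acceleration limits [10, 11]. I know of no proof that the limits alone can sustain a growing disturbance in a string-stable platoon of arbitrary length, and of no criterion for when they do.

My aim is to supply both. At the speed limit, every headway $hv_{max}+\varepsilon$ with $\varepsilon\ge0$ is an equilibrium. The case $\varepsilon=0$ belongs to the family treated in [1], while $\varepsilon>0$ is free flow below capacity. Although the extra headway might be expected to help, it can destabilize the platoon. For instantaneous response and a sufficiently high speed limit, I show that a finite disturbance can grow whenever
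$$0<\alpha+2k-\frac2h<\frac{2\alpha\,\varepsilon}{a_{max}h^2}. \tag{1.2}$$
The Liang–Peng margin therefore also governs a nonlinear instability. For $k=1/h$, $h=1$ s and $a_{max}=1$ m/s², Eq. (1.2) holds as soon as $\varepsilon>0.5$ m, for every $\alpha$.

Sec. 2 derives an identity that determines the threshold, and Sec. 3 constructs the fronts above it. Sec. 4 proves the main result on growth and collisions. Sec. 5 treats small $\varepsilon$ and the platoon without limits. Sec. 6 includes mechanical response, and Sec. 7 summarizes.

## 2. Simple Model

I begin with the instantaneous-response model of [1], with $\alpha>0$ and $k\ge0$. Vehicle 0 is the leader. The headway of vehicle $n$ is $H_n=x_{n-1}-x_n-D$, where $D$ is the vehicle length plus a margin. As in [1], a *collision* means $H_n\le0$, and emergency braking is not modeled. Solutions are continued through collisions.

Choose units with $h=a_{max}=1$, and write $V=v_{max}$. Let
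$$u_n=V-v_n,\qquad y_n=V-H_n,\qquad w_n=u_{n-1}-u_n=\dot y_n .$$
The deceleration $b_n=\dot u_n$ obeys
$$b_n=\operatorname{sat}B_n,\qquad B_n=\alpha[F(y_n)-u_n]+kw_n,\qquad F(y)=\min\{y^+,V\}. \tag{2.1}$$
Here $y^+=\max\{y,0\}$, and sat restricts its argument to $[-1,1]$. The equations are globally Lipschitz.

A leader is *admissible* if $0\le u_0\le V$ and $|\dot u_0|\le1$. Then $0\le u_n\le V$ is preserved for all $n$, because $B_n\ge0$ at $u_n=0$ and $B_n\le0$ at $u_n=V$.

The initial state is the *uniform flow* $u_n=0$, $y_n=-\varepsilon$. In terms of the lost distance $X_n(t)=\int_{-\infty}^t u_n$,
$$y_n=X_{n-1}-X_n-\varepsilon. \tag{2.2}$$
Until $y_n$ first reaches zero, the solution is
$$u_n(t)=k\int_0^\infty e^{-(\alpha+k)r}u_{n-1}(t-r)\,dr. \tag{2.3}$$
The kernel has mass $\kappa=k/(\alpha+k)<1$. In this regime disturbances are damped and the limits are not reached.

Define the linear command and the threshold by
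$$\ell_n=\alpha(y_n-u_n)+kw_n,\qquad \varepsilon^*=\frac{\alpha+2k-2}{2\alpha}. \tag{2.4}$$
Since $F(y)\ge\min\{y,V\}$,
$$B_n\ge\min\{\ell_n,\ \alpha(V-u_n)+kw_n\}. \tag{2.5}$$
While the headway is positive, $F(y_n)=y_n^+$ and $B_n\ge\ell_n$.

The key quantity is $E_n=X_n-u_n^2/2$. It is the distance lost beyond the minimum needed to reach the present speed. Because $\dot E_n=u_n(1-b_n)$, it is nondecreasing, and it is constant during maximal braking. Eq. (2.2) gives $E_n-E_{n-1}=-y_n-\varepsilon+w_nu_n+w_n^2/2$. Eliminating $y_n$ with Eq. (2.4), I obtain
$$E_n-E_{n-1}=\varepsilon^*-\varepsilon+(w_n-1)\Big[u_n+\frac{w_n+1}{2}+\frac k\alpha\Big]+\frac{1-\ell_n}{\alpha}. \tag{2.6}$$

A *steady braking front with lag $c$* is a solution
$$u_n(t)=U(t-nc),\qquad t\in\mathbb R,$$
of Eqs. (2.1) and (2.2) with $F(y)=y^+$, where $U\ge0$ is integrable at $-\infty$ and $U'=1$ for all large $t$. The finite value of $V$ is restored in Sec. 4.

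For such a front, place $t=0$ at the start of the maximal half-line on which $U'=1$. At time $nc$, continuity gives $B_n=1$, so $\ell_n\le1$. Also $w_n=c$ and $E_n=E_{n-1}$. Eq. (2.6) therefore yields
$$\varepsilon\ge\varepsilon^*+(c-1)\Big[U(0)+\frac{c+1}2+\frac k\alpha\Big], \tag{2.7}$$
with equality if $y_n(nc)\ge0$. Hence a front with $c>1$ requires $\varepsilon>\varepsilon^*$.

The identity also restricts unsteady motion. Suppose that vehicles $1,\dots,n$ first reach $B_j=1$ at times $s_1\le\dots\le s_n$, with no collision up to $s_n$. Almost everywhere,
$$\dot B_j\le\alpha(w_j^+-b_j)+k(1-b_j).$$
Thus $w_j(s_j)\ge1$, since otherwise $B_j$ would be decreasing just before $s_j$. Eq. (2.6) and the monotonicity of each $E_j$ then give $E_n(s_n)\ge n(\varepsilon^*-\varepsilon)$. Below the threshold, any ordered cascade of maximal braking must have an onset that spreads out without bound.

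## 3. Steady braking fronts

Assume that $\alpha+2k>2$. I now construct a front for each $c>1$ and determine the corresponding $\varepsilon$. The profile is integrated backward in time, a device used for a first-order model in [10].

Let $p(t)=1$ for $t\ge0$. Continue $p$ to $t<0$ by
$$p'(t)=\alpha\Big[\int_t^{t+c}p-p(t)\Big]+k[p(t+c)-p(t)]. \tag{3.1}$$
This is the equation for the deceleration when $y>0$ and the limit has not been reached. In reversed time it is a linear delay equation. It has a unique continuous solution, which depends continuously on $c$, uniformly on bounded intervals. An equivalent form is
$$p'(t)=\alpha(c-1)p(t)+\int_0^cK(r)\,p'(t+r)\,dr,\qquad K(r)=\alpha(c-r)+k. \tag{3.2}$$
String stability gives $K_0=\int_0^cK=\alpha c^2/2+kc>1$.

To find where $p$ should join the free regime, let $\mu$ be the positive root of
$$\mu=\alpha+k(1-e^{-\mu c}).$$
By convexity this root is unique and simple, so it is continuous in $c$. Put
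$$\rho(r)=ke^{-\mu(c-r)},\qquad \Lambda f(t)=f(t)-\int_0^c\rho(r)f(t+r)\,dr.$$
Then $\int_0^c\rho=1-\alpha/\mu<1$, and differentiation gives
$$(\Lambda f)'+\mu\Lambda f=f'(t)+(\alpha+k)f(t)-kf(t+c). \tag{3.3}$$

We have $\Lambda p(0)=\alpha/\mu>0$. Let $(t_e,0]$ be the maximal interval ending at 0 on which $\Lambda p>0$. On this interval $p>0$, because $\Lambda p\le0$ would hold at the largest zero of $p$. Also $p'(0^-)=\alpha(c-1)>0$, and Eq. (3.2) excludes a largest zero of $p'$. Thus $p$ is increasing on $(t_e,0]$, with $0<p\le1$.

Next I show that $t_e$ is finite. Let $\beta=1-p$ and $Q(s)=\int_s^0p$. Integrating Eq. (3.2) from $s$ to 0 gives
$$\beta(s)=\alpha(c-1)Q(s)+\int_0^cK(r)\beta(s+r)\,dr.$$
Fix $t\in(t_e,0)$ and put $I=\int_t^0\beta$. Since $0\le\beta\le1$ on $[t,\infty)$, we have $\int_t^0\beta(s+r)\,ds\ge I-c$ for $0\le r\le c$. A second integration yields
$$\alpha(c-1)\int_t^0Q\le I-K_0(I-c)\le K_0c. \tag{3.4}$$
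The function $Q$ is positive and increases as its argument decreases. Eq. (3.4) therefore forces $t_e>-\infty$. Because $p\le1$, it also gives
$$Q(t_e)^2=2\int_{t_e}^0Qp\le\frac{2K_0c}{\alpha(c-1)}. \tag{3.5}$$

At the endpoint, $\Lambda p(t_e)=0$. By Eqs. (3.1) and (3.3),
$$(\Lambda p)'(t_e)=\alpha\int_{t_e}^{t_e+c}p>0.$$
So $\Lambda p$ changes sign at $t_e$, and $t_e$ is continuous in $c$.

Define $b=p$ for $t\ge t_e$. For $t\le t_e$, define $b$ by $\Lambda b=0$, that is,
$$b(t)=\int_0^c\rho(r)b(t+r)\,dr. \tag{3.6}$$
Choose $\nu>0$ with $\int_0^c\rho(r)e^{\nu r}dr\le1$. The right side of Eq. (3.6) is a contraction, in the supremum norm, of the set of continuous functions on $(-\infty,t_e]$ satisfying
$$b(t_e)=p(t_e),\qquad 0\le b(t)\le e^{\nu(t-t_e)}.$$
Hence $b$ exists, is continuous, and decays exponentially at $-\infty$. By Eq. (3.3),
$$b'(t)=-\alpha b(t)+k[b(t+c)-b(t)],\qquad t<t_e. \tag{3.7}$$

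Now set
$$U(t)=\int_{-\infty}^tb,\qquad \varepsilon(c)=\int_{t_e}^{t_e+c}U,\qquad Y(t)=\int_t^{t+c}U-\varepsilon(c),\qquad W=Y'.$$
The function $Y$ is nondecreasing and vanishes at $t_e$. The command along this profile is $B=\alpha(Y^+-U)+kW$.

Both $B$ and $b$ vanish at $-\infty$. By Eqs. (3.7) and (3.1), their derivatives agree on $(-\infty,t_e)$ and on $(t_e,0)$. Thus $B=b\in[0,1]$ for $t\le0$. For $t\ge0$ we have $W=c$ and
$$B(t)=1+\alpha(c-1)t. \tag{3.8}$$
It follows that $U'=\operatorname{sat}B$ everywhere, so $U$ is a steady braking front.

Since $Y(0)\ge0$, Eq. (2.7) is an equality:
$$\varepsilon(c)=\varepsilon^*+(c-1)\Big[U_0+\frac{c+1}{2}+\frac k\alpha\Big],\qquad U_0=U(0). \tag{3.9}$$
The relation $B(t_e)=p(t_e)$ gives
$$0\le U_0=\frac{kW(t_e)-p(t_e)}{\alpha}+Q(t_e)\le\frac{kc}{\alpha}+Q(t_e). \tag{3.10}$$
As $W(t_e)=\int_{t_e}^{t_e+c}p$, these formulas show that $\varepsilon(c)$ is continuous. It tends to infinity with $c$. By Eq. (3.5), $(c-1)U_0\to0$ as $c\downarrow1$, so $\varepsilon(c)\to\varepsilon^*$. Every value above $\varepsilon^*$ is therefore attained. Together with Eq. (2.7), this proves:

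**Theorem 1.** *Assume instantaneous response and $\alpha+2k>2$. A steady braking front with lag $c>1$ exists if and only if $\varepsilon>\varepsilon^*$.*

## 4. Growth and collisions

Eq. (3.8) shows that a vehicle on the front accumulates a spacing error for as long as it brakes. It must therefore go on braking after its predecessor has stopped doing so. This is the overshoot described in [6]. Here I show that the front reproduces and enlarges the overshoot at each vehicle.

Fix $\varepsilon>\varepsilon^*$ and a front from Sec. 3, and return to the full model (2.1). Put
$$\delta=c-1,\qquad \theta=\frac{\alpha}{\alpha+2k},\qquad C_0=\frac{1+kc}{\alpha},\qquad M^*=V-C_0 .$$
Say that vehicle $n$ *follows the front to depth $M$* if $u_n(t)=U(t-nc)$ until this quantity equals $M$. For now, let all vehicles be on the front for $t\le0$. The leader follows it to depth $L$ and then moves in any admissible way.

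Suppose that vehicle $n-1$ follows the front to a depth $M\in[U_0+c,M^*]$, reached at time $T$. Vehicle $n$ then stays on the front until $T$. Indeed, before it saturates, $y_n\le Y(0)\le U_0+1/\alpha\le V$, so the upper cutoff in $F$ is inactive. After it saturates, both entries in Eq. (2.5) are at least 1. At time $T$,
$$u_n=M-c,\quad w_n=c,\quad \ell_n=1+\alpha\delta(M-c-U_0),\quad H_n=V-cM+\frac{c^2}2+\varepsilon. \tag{4.1}$$

Consider the continuation $b_n=1$. Whatever the predecessor does, $w_n(T+s)\ge c-2s$. At time $T+s$ this gives
$$\ell_n\ge1+\alpha[\delta(M-c-U_0+s)-s^2]-2ks, \tag{4.2a}$$
$$\alpha(V-u_n)+kw_n\ge1+\alpha(M^*-M)-(\alpha+2k)(s-c). \tag{4.2b}$$
As long as both right sides remain at least 1, Eq. (2.5) and uniqueness show that this continuation is the true motion. It keeps vehicle $n$ on the front, now to depth $M-c+s$.

Choose $L_0\ge U_0+c$, independently of $V$, so that the following hold for all $M\ge L_0$:

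1. $s^2+2ks/\alpha\le\delta(M-c-U_0)$ at $s=c+\frac12\sqrt{\delta M}$;
2. $\theta(M-C_0)\ge\frac12\sqrt{\delta M}$;
3. $2\delta M>c(C_0+1)+c^2/2+\varepsilon$.

Let $L\ge L_0$ and $V\ge2L$. Then $L\le M^*$ by condition 2. By condition 1 and Eqs. (4.2), vehicle $n$ follows the front to depth $M_n$, where $M_0=L$ and
$$M_n=M_{n-1}+\min\Big\{\tfrac12\sqrt{\delta M_{n-1}},\ \theta(M^*-M_{n-1})\Big\}. \tag{4.3}$$
This sequence is nondecreasing and never exceeds $M^*$.

While $M_{n-1}\le V/2$, condition 2 selects the first entry of the minimum. Since $M_{n-1}\ge\delta$,
$$\sqrt{M_n}>\sqrt{M_{n-1}}+\sqrt\delta/5. \tag{4.4}$$
Beyond $V/2$, each step either adds at least $\frac12\sqrt{\delta V/2}$ or multiplies $M^*-M$ by $1-\theta$. Hence $M_n>M^*-1$ after $O(\sqrt V)$ steps. Every later vehicle slows to a speed below $C_0+1$. By Eq. (4.1) and condition 3, its headway also becomes negative.

It remains to start from an exactly uniform flow, since for $k>0$ the front has an exponentially small tail in the past. Fix the platoon length $N$. For small $\eta>0$, give the leader the profile $(U-\eta)^+$ until this reaches $L$, followed by any admissible motion. This profile vanishes before some finite time.

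Compare it with the leader that follows $U$ to depth $L$, waits for a time $\eta$, and then performs the same subsequent motion. The two speeds differ by at most $\eta$. Their difference also tends to zero in $L^1(-\infty,t_e)$ as $\eta\to0$.

For $t\le t_e$, all followers on the front have $y_n\le Y(t_e-c)<0$ and obey Eq. (2.3). Apply Eq. (2.3) to the modified leader. The resulting $u_n$ and $X_n$ converge to those of the front uniformly on $(-\infty,t_e]$. For small $\eta$ they therefore have $y_n<0$, and they are the true solution starting from uniform flow.

After $t_e$, only a bounded time interval is needed for the first $N$ vehicles. Gronwall's inequality gives convergence there, uniformly over the leader's subsequent motion. The strict inequalities obtained above persist for small $\eta$. This proves the main result.

**Theorem 2.** *Assume instantaneous response, $\alpha+2k>2$ and $\varepsilon>\varepsilon^*$. There are positive constants $L_0,\gamma,C$, depending only on $\alpha,k,\varepsilon$, with the following property.*

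*Let $L\ge L_0$ and $V\ge2L$, and let a platoon of any finite length $N$ start in uniform flow. There is an admissible monotone slowdown of the leader from $V$ to $V-L$ such that, whatever admissible motion follows it,*
$$\sup_t\,[V-v_n(t)]>\min\{(\sqrt L+\gamma n)^2,\ V/2\},\qquad 1\le n\le N.$$
*Every vehicle with $C\sqrt V\le n\le N$ slows to a speed below $C$ and collides.*

The effect occurs at ordinary scales. Take the values used in [1]: $h=1$ s, $a_{max}=1$ m/s², $\alpha=2$ s⁻¹, $k=1$ s⁻¹ and $v_{max}=32$ m/s. For $c=2$, Eq. (3.1) gives $p=1+2(e^{-t}-e^{-2t})$ on $[-2,0]$. Evaluating the formulas of Sec. 3 gives $t_e\approx-0.234$, $U_0\approx0.96$ and $\varepsilon\approx3.46$.

At the depths needed here, Eqs. (4.2) allow the recursion
$$M_n=M_{n-1}-2+\sqrt{M_{n-1}-3}.$$
Starting from $M_0=8$, it gives $M_7\approx11.1$ and $M_{14}\approx20.7$. At a headway of about 35.5 m, a slowdown of 8 m/s thus grows beyond 20 m/s, and vehicle 15 collides. At a headway of 32 m, the same slowdown cannot grow at all, as the next section shows.

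## 5. Stability for small excess headway

I next show that both the limits and the excess headway are needed for this instability. Assume that $\lambda^2-(\alpha+k)\lambda+\alpha=0$ has real roots $\lambda'\le\lambda$, with
$$\lambda\ge1. \tag{5.1}$$
This includes region (1.1) and all $k\ge1$. The first part of the argument adapts the invariant sets known for the linear law [3, 4].

Remove the acceleration limits and take $F(y)=y^+$. As before, $u_n\ge0$. Define
$$q=\lambda-k=\lambda'(\lambda-1)\ge0,\qquad z=\lambda y_n-u_n,\qquad \zeta=\max\{z,-u_n\}.$$
The equations become
$$\dot z=qu_{n-1}-\lambda'\zeta,\qquad \dot u_n=B_n=\lambda'\zeta-\lambda u_n+ku_{n-1}. \tag{5.2}$$
Initially $z=-\lambda\varepsilon$. Since $\dot z\ge0$ whenever $z\le0$, we always have $z\ge-\lambda\varepsilon$.

Suppose that $u_{n-1}\le L\le V$. Then $\dot z\le qL-\lambda'z$, so both $z$ and $\zeta$ are at most $(\lambda-1)L$. It follows that $\dot u_n\le\lambda(L-u_n)$, and hence
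$$u_n\le L,\qquad y_n=(z+u_n)/\lambda\le L. \tag{5.3}$$
In particular $y_n\le V$, which justifies taking $F(y)=y^+$.

Now suppose also that $|b_{n-1}|\le1$ and
$$\varepsilon\le\varepsilon_1=\frac{(\lambda-1)^2}{2\alpha\lambda}. \tag{5.4}$$
On any finite initial time interval, let $\Gamma=\max\{1,\max|B_n|\}$. Put $\phi=\dot z$, which is initially zero. Almost everywhere,
$$\dot\phi=qb_{n-1}+\lambda'B_n,\qquad \dot B_n=kb_{n-1}-(\alpha+k)B_n\qquad(y_n\le0), \tag{5.5a}$$
$$\dot\phi=qb_{n-1}-\lambda'\phi,\qquad \dot B_n=kb_{n-1}+\lambda'\phi-\lambda B_n\qquad(y_n>0). \tag{5.5b}$$

Where $\phi>0$, both cases give $\dot\phi\le q+\lambda'\Gamma\le\alpha\Gamma$. Multiplying by $\phi$ and integrating from its last zero, I find
$$\phi^2\le2\alpha\Gamma(z+\lambda\varepsilon)\qquad\text{where }\phi>0.$$
When $y_n\le0$ we have $z\le0$ and $\phi\ge0$, so Eq. (5.4) gives $|\phi|\le\sqrt\Gamma(\lambda-1)$. Eq. (5.5b) preserves this bound on every interval where $y_n>0$.

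Both equations for $B_n$ now imply $|B_n|\le\sqrt\Gamma$. Thus $\Gamma=1$, and the solution without limits also solves the equations with limits. Induction on $n$ gives:

**Theorem 3.** *Assume instantaneous response and Eq. (5.1). Let the platoon start in uniform flow, with an admissible leader whose speed never falls below $V-L$, where $L<V$. Then $v_n\ge V-L$ and $H_n\ge V-L>0$ for all vehicles and times in each of two cases:*

*(a) the acceleration limits are removed and $\varepsilon\ge0$ is arbitrary;*

*(b) the limits are imposed and $0\le\varepsilon\le\varepsilon_1$.*

For $k=1$ and $\alpha\ge1$, we have $\varepsilon_1=(1-1/\alpha)^2\varepsilon^*$. For any fixed $k$, both $\varepsilon_1$ and $\varepsilon^*$ tend to $1/2$ as $\alpha\to\infty$. The threshold in Theorem 2 is therefore asymptotically exact over all admissible leader motions.

## 6. Growth with mechanical response

Theorem 2 uses a particular onset of braking. For large $\varepsilon$, plain braking is enough, and the response need not be instantaneous. As in Sec. 5 of [1], let
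$$\tau\dot b_n+b_n=d_n(t-t_d),\qquad d_n=\operatorname{sat}(B_n-\xi b_n). \tag{6.1}$$
Here either $\tau>0$ and $t_d,\xi\ge0$, or all three parameters vanish. The flow is uniform for $t<0$. The leader has the same mechanical response, with a prescribed command $|d_0|\le1$.

In the free regime, the linear response to the predecessor has transfer function
$$G(s)=\frac{k}{s(1+\tau s)e^{st_d}+\xi s+\alpha+k}.$$
I assume that its impulse response $g$ satisfies
$$\int_0^\infty|g|\,dt\le1,\qquad m=\int_0^\infty t|g|\,dt<\infty. \tag{6.2}$$
Thus linear free flow does not amplify peaks, and $\int g=\kappa$.

Condition (6.2) holds if $t_d=0$ and $(1+\xi)^2\ge4\tau(\alpha+k)$, since then $g\ge0$. This covers instantaneous response for all gains. With delay, a Neumann series about $k/(s+\alpha+k)$ shows that $2[(\alpha+k)(\tau+t_d)+\xi]\le1-\kappa$ suffices.

Until $y_n$ first reaches zero, the linear command $d_n=g*d_{n-1}$ respects the limits and is the actual command. Then $u_n=g*u_{n-1}$ and $X_n=g*X_{n-1}$, so
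$$|u_n-\kappa u_{n-1}|\le m,\qquad |X_n(t)-\kappa X_{n-1}(t)|\le m\sup_{r\le t}|u_{n-1}(r)|. \tag{6.3}$$

Put
$$R^2=\frac{\varepsilon}{1-\kappa},\qquad \kappa'=\frac{1+\kappa}2,\qquad \sigma=\frac{(1-\kappa)^2}{14},\qquad \tau_0=2(\tau+t_d).$$
Below, $R$ is large, and constants in $O(\cdot)$ depend only on $\alpha,k,\tau,t_d,\xi$. I work before any collision of the vehicles considered, so that $B_n\ge\ell_n$.

Say that a vehicle has a *braking interval* $[t_0,T]$ if
$$d=1\ \text{on }[t_0,T],\qquad |X|\le\kappa'R^2\ \text{on }(-\infty,t_0],\qquad u(t_0)\ge-m-1. \tag{6.4}$$
On such an interval, Eq. (6.1) gives $\int_{t_0}^T(1-b)\,dt\le\tau_0$. A leader with $d_0=1$ on $[0,L]$ has a braking interval of length $L$.

Suppose that vehicle $n-1$ has a braking interval of length $M\ge64R/\sigma$. For $t\le t_0$, Taylor's formula on $[t-2R,t]$ with $|\ddot X_{n-1}|\le1$ gives $|u_{n-1}(t)|\le2R$. (This is Landau's inequality.) Hence $|u_{n-1}|\le5R$ up to time $t_0+3R$. For $0\le r\le3R$,
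$$X_{n-1}(t_0+r)\ge-\kappa'R^2+\frac{r^2}{2}-(m+1+\tau_0)r. \tag{6.5}$$

Let $t_1$ be the first zero of $y_n$. For $t\le\min\{t_1,t_0+3R\}$, Eq. (6.3) gives
$$y_n=(1-\kappa)(X_{n-1}-R^2)+O(R).$$
Together with Eqs. (6.4) and (6.5), this shows that $t_0<t_1<t_0+3R$. It also shows that $|X_{n-1}|\le R^2+O(R)$ up to $t_1$, and that $X_{n-1}(t_1)=R^2+O(R)$. Consequently
$$|X_n(t)|\le\kappa R^2+O(R)\le\kappa'R^2,\qquad t\le t_1+1. \tag{6.6}$$

On $[t_0,t_1]$, the quantity $X_{n-1}$ gains at least $(1-\kappa')R^2-O(R)$, while $u_{n-1}\le u_{n-1}(t_1)+\tau_0$. Therefore $u_{n-1}(t_1)\ge(1-\kappa)R/6-O(1)$. Eq. (6.3) now gives
$$u_n(t_1+1)\ge-m-1,\qquad w_n(t_1)\ge\frac{(1-\kappa)^2R}{6}-O(1),\qquad \ell_n(t_1)\ge-(\alpha+k)m. \tag{6.7}$$

For $t\ge t_1$ we have $w_n(t)\ge w_n(t_1)-\tau_0-2(t-T)^+$. Thus
$$\dot\ell_n=\alpha(w_n-b_n)+k(b_{n-1}-b_n)\ge2\alpha[\sigma R-(t-T)^+].$$
For large $R$ and $t\ge t_1+1$, integration yields
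$$\ell_n(t)\ge1+\xi+\alpha\big[2\sigma R(t-t_1-1)-((t-T)^+)^2\big].$$
Since $T-t_1-1\ge M/2$, it follows that $d_n=1$ on $[t_1+1,\ T+\sqrt{\sigma RM}]$. By Eqs. (6.6) and (6.7), this is a braking interval for vehicle $n$. Its length satisfies
$$M'\ge M-3R-1+\sqrt{\sigma RM}\ge M+\tfrac12\sqrt{\sigma RM}.$$

As in Eq. (4.4), $\sqrt{M'}\ge\sqrt M+\sqrt{\sigma R}/5\ge\sqrt M+2$. Take $L\ge64R/\sigma$. By induction, at the end of its braking interval vehicle $n$ has
$$u_n\ge(\sqrt L+2n)^2-(m+1+\tau_0)\ge(\sqrt L+n)^2.$$

Finally, $w_n\le O(R)$ at the start of this interval, and $w_n$ can increase by at most $\tau_0$ during it. At its end, $d_n=1$ therefore requires $F(y_n)\ge u_n-O(R)$. Since $F\le V$, the argument can continue without a collision only while $(\sqrt L+n)^2\le V+O(R)$. This proves:

**Theorem 4.** *Assume Eqs. (6.1) and (6.2). There are constants $\varepsilon_0$ and $C$, depending only on $\alpha,k,\tau,t_d,\xi$, with the following property. Let the platoon start in uniform flow with $\varepsilon\ge\varepsilon_0$. Let the leader command maximal deceleration for a time $L$, where $C\sqrt\varepsilon\le L\le V$, and give any command within the limits afterward.*

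*Then the speed of vehicle $n\ge1$ falls by at least $(\sqrt L+n)^2$, unless one of the first $n$ followers collides earlier. Every platoon with at least $C\sqrt V$ followers has a collision.*

## 7. Conclusions

Linear string stability does not protect free flow against finite disturbances when acceleration is limited. With instantaneous response and any string-stable gains, steady braking fronts with lag greater than $h$ exist exactly when the excess headway exceeds
$$\varepsilon^*=a_{max}h^2\,\frac{\alpha+2k-2/h}{2\alpha}.$$
If the speed limit is high enough, such a front amplifies one slowdown of fixed size until collisions occur, and every vehicle sufficiently far back collides.

For the gains (1.1), the limits are the sole cause of this growth. The same platoon cannot deepen any slowdown if the limits are removed, or if it starts with sufficiently small excess headway. For large excess headway, growth also follows from plain braking, and it persists with mechanical response under condition (6.2).

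Three questions remain open. I have not excluded unsteady growing waves for $\varepsilon_1<\varepsilon\le\varepsilon^*$. I have not shown that plain braking converges to a steady front just above $\varepsilon^*$. I have also not determined the exact threshold with mechanical response.

## References

[1] L. C. Davis, Nonlinear dynamics of autonomous vehicles with limits on acceleration, arXiv:1310.8557.

[2] C.-Y. Liang and H. Peng, Optimal adaptive cruise control with guaranteed string stability, Vehicle System Dynamics 32 (1999) 313.

[3] J. Lunze, Adaptive cruise control with guaranteed collision avoidance, IEEE Trans. Intell. Transp. Syst. 20 (2019) 1897.

[4] D. Theodosis, A. Samii and N. Bekiaris-Liberis, A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees, arXiv:2607.24228.

[5] P. S. Trakas, C. P. Bechlioulis and T. Berger, Safe platooning under input constraints with link-wise velocity string stability, arXiv:2610.39964.

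[6] H. Zhou, A. Zhou, T. Li, D. Chen, S. Peeta and J. Laval, Impact of acceleration/deceleration limits on the string stability of adaptive cruise control, arXiv:2108.03232.

[7] Nonlinear oscillatory response of automated vehicle car-following: theoretical analysis with traffic state and control input limits, arXiv:2505.24029.

[8] K. Martinovich and Á. K. Kiss, Nonlinear effects of saturation in the car-following model, Nonlinear Dynamics, doi:10.1007/s11071-022-07951-0.

[9] T. G. Molnar and G. Orosz, Destroying phantom jams with connectivity and automation: nonlinear dynamics and control of mixed traffic, Transportation Science (2024), doi:10.1287/trsc.2023.0498.

[10] W. Shen and K. Shikh-Khalil, Traveling waves for a microscopic model of traffic flow, arXiv:1709.08892.

[11] K. Ikeda and T. Miyaji, Rigorous construction of stop-and-go waves in the optimal velocity model via a difference-differential equation, arXiv:2605.15629.
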